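# A Short Self-Contained Proof of the Approximation Theorem for Kolmogorov High Order Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the approximation theorem of Zhang, Li, Chang, Liu, Huang and Xiang for the Kolmogorov high order deep neural network (K-HOrderDNN). The theorem gives the rate $O(n^{-1}+p^{-\alpha})$ for K-Lipschitz functions, with a prefactor quadratic in the dimension. Its original proof uses Jackson's theorem, a clipping argument, a spline approximation lemma and a Lipschitz bound for the spline. We average each inner function against the Fejér density. Since $\alpha=\log_{10}2<1/3$, one elementary integral bounds the error. The averages lie in $(0,1]$, so clipping has no effect and the outer weights solve a triangular system. No approximation theorem is quoted, and all constants are explicit. The same construction proves the companion theorems for continuous outer functions and for the Tanh activation.

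**AMS subject classifications:** 41A10, 41A25, 41A63, 68T07

**Key words:** Deep neural network, Kolmogorov Superposition Theorem, Fejér mean, approximation rate.

## 1 Introduction

The Kolmogorov Superposition Theorem (KST) [1, 2] writes a continuous function of $d$ variables in terms of univariate inner and outer functions. Approximating these separately produces networks whose convergence exponents need not depend on $d$. Kůrková [3] did this with sigmoidal functions. Lai and Shen [4] used linear splines and obtained the rate $O(n^{-1})$ for K-Lipschitz functions, that is, those with a Lipschitz outer function.

To treat high frequency partial differential equations, Zhang et al. [5] introduced K-HOrderDNN, whose inner functions are built from polynomials of degree $p$. Their main theoretical result [5, Theorem 2] is the rate $O(n^{-1}+p^{-\alpha})$ with $n$ outer ReLU units. The proof follows [4], and its substantial step is a citation of Jackson's theorem. The usual proofs of that theorem need specially concentrated kernels, because the Fejér kernel loses a logarithm at Hölder exponent $1$. For smaller exponents there is no such loss, as Bernstein showed [6, 7].

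In this paper, we use this observation to prove the theorem directly from the definitions. The argument has two advantages.

1. It has fewer ingredients. One integral replaces Jackson's theorem, and neither the clipping estimate nor the Lipschitz bound for the spline is needed. For the Tanh activation, the approximation theorem of [8] is also avoided.

2. It exhibits a network in the stated class. Every outer function allowed in [5] vanishes at the origin, whereas the spline chosen in the proof there generally does not. The positivity of our inner polynomials closes this small gap without an extra neuron.

Section 2 fixes the notation and recalls the result to be proved. Section 3 contains the complete proof and states two extensions. Section 4 compares the argument with earlier work, and Section 5 concludes.

## 2 Methodology

### 2.1 Kolmogorov Superposition Theorem

We write $\phi\in\mathrm{Lip}_M(\alpha)$ if $|\phi(x)-\phi(y)|\le M|x-y|^\alpha$ for all $x,y$. The setting of [4, 5] is Lorentz's form of KST.

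**Theorem 1 (KST [2]).** *Let $\alpha=\log_{10}2$. There are $\lambda_1,\dots,\lambda_d\in(0,1]$, a constant $C_\phi$, and strictly increasing functions $\phi_0,\dots,\phi_{2d}:[0,1]\to[0,1]$ in $\mathrm{Lip}_{C_\phi}(\alpha)$ such that every $f\in C([0,1]^d)$ has a representation*

$$
f(x)=\sum_{q=0}^{2d}g\big(u_q(x)\big),\qquad u_q(x)=\sum_{i=1}^d\lambda_i\phi_q(x_i),\qquad g\in C([0,d]). \tag{2.1}
$$

The class $KL$ consists of those $f$ for which $g$ is Lipschitz, with constant denoted by $C_g$. Theorem 1 serves only to define these objects. The representation (2.1) is the hypothesis of the approximation theorem.

### 2.2 The network class and the known bound

Let $\sigma(t)=\max\{t,0\}$ and let $p,n\ge1$ be integers. The class $\mathcal K^\sigma_{p,n}$ of [5] consists of the functions

$$
s(x)=\sum_{q=0}^{2d}S\Big(\sum_{i=1}^d\lambda_i\widetilde L_q(x_i)\Big),\qquad S(z)=\sum_{k=1}^n w_k\,\sigma(z-z_k). \tag{2.2}
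$$

Here $w_k\in\mathbb R$, $z_k\in[0,d]$, $\lambda_i\in(0,1]$, and $\widetilde L_q=\min\{\max\{L_q,0\},1\}$ for a polynomial $L_q$ of degree at most $p$. We always take the $\lambda_i$ from (2.1).

With $\|\cdot\|$ the uniform norm, [5, Theorem 2] states that for $f\in KL$

$$
\inf_{s\in\mathcal K^\sigma_{p,n}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1n+\frac{2KC_\phi}{p^\alpha}\Big), \tag{2.3}
$$

where $K$ is an unspecified absolute constant inherited from Jackson's theorem.

## 3 Theoretical analysis

We need one auxiliary lemma. It applies to $\alpha=\log_{10}2$ because $2^3<10$.

**Lemma 1.** *Let $0<\alpha\le1/3$, and let $\phi:[0,1]\to[0,1]$ be strictly increasing and in $\mathrm{Lip}_M(\alpha)$. There is a polynomial $L$ of degree at most $p$ such that, on $[0,1]$,*

$$
0<L\le1,\qquad |L-\phi|\le\frac{4M}{3(p+1)^\alpha}.
$$

*Proof.* Put $m=p+1$ and

$$
F(t)=\frac1{\pi m}\Big|\sum_{k=0}^{p}e^{2ikt}\Big|^2=\frac{\sin^2mt}{\pi m\sin^2t}.
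$$

Expanding the square shows that $F$ is a linear combination of $\cos2kt$, $0\le k\le p$, with constant term $1/\pi$. Thus $F$ is a probability density on $[0,\pi]$. Set

$$
L(\sin^2\theta)=\int_0^\pi\phi\big(\sin^2(\theta+t)\big)F(t)\,dt=\int_0^\pi\phi(\sin^2t)\,F(t-\theta)\,dt .
$$

On expanding $\cos2k(t-\theta)$ in the last integral, the sine terms vanish by the symmetry $t\mapsto\pi-t$. What remains is a combination of $\cos2k\theta$, $0\le k\le p$, hence a polynomial of degree at most $p$ in $\cos2\theta=1-2\sin^2\theta$. This defines $L$. Since $0<\phi\le1$ on $(0,1]$, the average satisfies $0<L\le1$.

Next, $|\sin^2(\theta+t)-\sin^2\theta|=|\sin t\,\sin(2\theta+t)|\le|\tan t|$, so

$$
|L-\phi|\le M\int_0^\pi|\tan t|^\alpha F(t)\,dt .
$$

With $y=\cot t$ we have $F(t)\,|dt|\le|dy|/(\pi m)$, and $|\tan t|^\alpha=|y|^{-\alpha}$ exceeds $m^{-\alpha}$ only for $|y|<m$. Therefore

$$
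\int_0^\pi|\tan t|^\alpha F(t)\,dt\le m^{-\alpha}+\frac1{\pi m}\int_{-m}^m\big(|y|^{-\alpha}-m^{-\alpha}\big)\,dy=\Big(1+\frac{2\alpha}{\pi(1-\alpha)}\Big)m^{-\alpha}.
$$

The last bracket is at most $1+1/\pi<4/3$. ∎

From now on we write

$$
\eta=\frac{4C_\phi}{3(p+1)^\alpha}.
$$

**Theorem 2.** *For every $f\in KL$ and all $p,n\ge1$,*

$$
\inf_{s\in\mathcal K^\sigma_{p,n}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1n+\eta\Big).
$$

*In particular, (2.3) holds with $K=2/3$.*

*Proof.* The class contains all constants, by taking $L_q\equiv1$ and $z_1=0$. The constant $f(0)$ is within $C_gd(2d+1)$ of $f$, which settles $n=1$.

Let $n\ge2$. Take $L_q$ from Lemma 1 applied to $\phi_q$, so that $\widetilde L_q=L_q$. The sums $v_q(x)=\sum_i\lambda_iL_q(x_i)$ satisfy $|u_q-v_q|\le d\eta$. Being positive and continuous, they all take values in $[a,d]$ for some $a\in(0,d)$.

Let $z_1=0$, and let $a=z_2<\dots<z_{n+1}=d$ be equally spaced, with step $h=(d-a)/(n-1)\le2d/n$. The equations

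$$
S(z_{k+1})=\sum_{j=1}^k w_j(z_{k+1}-z_j)=g(z_{k+1}),\qquad k=1,\dots,n,
$$

are triangular with positive diagonal, so they determine $w_1,\dots,w_n$. For $z=z_k+\tau h$ with $2\le k\le n$ and $0\le\tau\le1$, we have $S(z)=(1-\tau)g(z_k)+\tau g(z_{k+1})$. Hence

$$
|g(z)-S(z)|\le2\tau(1-\tau)\,C_gh\le \frac{C_gd}{n}\qquad\text{on }[a,d].
$$

The function $s=\sum_qS(v_q)$ belongs to $\mathcal K^\sigma_{p,n}$, and

$$
|f-s|\le\sum_{q=0}^{2d}\Big(|g(u_q)-g(v_q)|+|g(v_q)-S(v_q)|\Big). \tag{3.1}
$$

Each summand is at most $C_gd\eta+C_gd/n$. ∎

Theorem 2 has the same hypotheses and the same network class as (2.3). In particular, the parameter count remains $2n+d+(p+1)(2d+1)$.

**Remark.** Nothing is lost if $K$ in (2.3) is read as any given number for which polynomials $P_q$ of degree at most $p$ exist with $\|P_q-\phi_q\|\le KC_\phi p^{-\alpha}$. For $\delta>KC_\phi p^{-\alpha}$, the polynomial $L_q=(P_q+\delta)/(1+2\delta)$ takes values in $(0,1)$, and

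$$
|L_q-\phi_q|=\frac{|P_q-\phi_q+\delta(1-2\phi_q)|}{1+2\delta}\le2\delta .
$$

The proof then applies with $2\delta$ in place of $\eta$. Letting $\delta$ decrease gives (2.3) with that same $K$.

The construction also gives the other two approximation theorems of [5]. Let $\omega(g,\delta)=\sup_{|z-z'|\le\delta}|g(z)-g(z')|$. The following result is proved in Appendix A.

**Theorem 3.** *For every $f\in C([0,1]^d)$ with outer function $g$, and all $p,n\ge1$,*

$$
\inf_{s\in\mathcal K^\sigma_{p,n}}\|f-s\|\le d(2d+1)\Big(2\,\omega\big(g,n^{-1}\big)+\big(\tfrac43C_\phi+1\big)\,\omega\big(g,p^{-\alpha}\big)\Big).
$$

This is [5, Theorem 3] with $K=4/3$ and with the factor $3$ lowered to $2$.

For the activation $\sigma_1=\tanh$, fix $\Delta>0$ and $w>0$ with $1-w\tanh(1/w)\le\Delta$, as in [5, Appendix E]. The class $\mathcal K^{\sigma_1}_{p,N}$ is obtained from (2.2) by two changes. The function $\widetilde L_q$ is replaced by

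$$
w\tanh\Big(\frac{P_q+\Delta}{w(1+2\Delta)}\Big),\qquad \deg P_q\le p, \tag{3.2}
$$

and $S$ is a Tanh network with two hidden layers, of widths at most $N-1$ and $6N$. The following result is proved in Appendix B.

**Theorem 4.** *For every $f\in KL$, $p\ge1$ and $N\ge2$,*

$$
\inf_{s\in\mathcal K^{\sigma_1}_{p,N}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1N+\eta+\Delta\Big).
$$

*One neuron in the second hidden layer suffices.*

In [5], $\Delta=KC_\phi p^{-\alpha}$. For $K\ge2/3$ the bracket is then at most $1/N+3KC_\phi p^{-\alpha}$, and the Remark gives the same bound for any other admissible $K$. This is [5, Theorem 4] with $1/N$ in place of $21/N$.

## 4 Discussion

The closest earlier arguments are those of Lai and Shen [4] and Zhang et al. [5]. We keep their strategy of approximating the two layers separately, and our one-line interpolation estimate is the standard one, also found in [4]. Their main proofs pass the inner error through the spline, which therefore needs a Lipschitz bound. In (3.1) the error passes through $g$. The appendices of [5] do this too, but they incur the outer error three times. In (3.1) it occurs once, and only at the points $v_q$, which is why $S$ need not approximate $g$ near the origin.

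The rate in Lemma 1 is classical. Bernstein proved it for Fejér means of periodic functions [6]; see also [7]. The cotangent substitution is a quick way to obtain it with a small constant. Drucker and de Wolf [9] use $x=\sin^2\theta$ with discrete Fejér weights. Because they aim at the full Jackson theorem, they must then sharpen the weights by taking a median of three samples. The classical alternatives are to square and renormalize the Fejér kernel or to use a kernel with optimized coefficients. Shah, Urschel and West [10] analyze both and emphasize that they preserve positivity. None of these refinements is required here.

For the Tanh activation, [5] quotes a general theorem of De Ryck, Lanthaler and Mishra [8]. Since $g$ is univariate, a sigmoidal staircase is enough. This device is also classical [3, 11], and its estimate is included in Appendix B.

## 5 Conclusion

We have derived the K-HOrderDNN approximation theorem from a Fejér average, a triangular system and one triangle inequality. The proof covers all $d,p,n\ge1$, stays inside the original network class, and gives explicit constants. It extends with little change to continuous outer functions and to the Tanh activation.

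## Appendix A. Proof of Theorem 3

*Proof.* Subdividing an interval gives $\omega(g,c\delta)\le\lceil c\rceil\,\omega(g,\delta)$. Use the networks from the proof of Theorem 2. For $n=1$, the error is at most $(2d+1)\,\omega(g,d)\le d(2d+1)\,\omega(g,1)$.

For $n\ge2$ and $z\in[a,d]$, the value $S(z)$ is a convex combination of values of $g$ at points within $h\le2d/n$ of $z$. Hence

$$
|g(v_q)-S(v_q)|\le2d\,\omega(g,n^{-1}).
$$

Moreover,

$$
|g(u_q)-g(v_q)|\le\omega(g,d\eta)\le d\big(\tfrac43C_\phi+1\big)\,\omega(g,p^{-\alpha}).
$$

Inserting both bounds in (3.1) proves the theorem. ∎

## Appendix B. Proof of Theorem 4

*Proof.* **Step 1: Inner functions.** Take $L_q$ from Lemma 1 and put $P_q=(1+2\Delta)L_q-\Delta$. Then (3.2) equals $\bar L_q=w\tanh(L_q/w)$. On $[0,1]$, the function $t-w\tanh(t/w)$ increases from $0$ to a value at most $\Delta$. Thus $0\le\bar L_q\le L_q\le1$ and $|\bar L_q-\phi_q|\le\eta+\Delta$. The sums $v_q=\sum_i\lambda_i\bar L_q(x_i)$ therefore lie in $[0,d]$ and satisfy $|u_q-v_q|\le d(\eta+\Delta)$.

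**Step 2: Outer function.** Put $h=d/N$ and $t_k=(k+\frac12)h$. For $R>0$, let $H_0=1$, $H_N=0$, and

$$
H_k(z)=\tfrac12\big(1+\tanh(R(z-kh))\big),\qquad 1\le k\le N-1.
$$

Define

$$
G(z)=\sum_{k=0}^{N-1}g(t_k)\big(H_k(z)-H_{k+1}(z)\big).
$$

This is an affine function of $N-1$ Tanh neurons. The weights $H_k-H_{k+1}$ are nonnegative and sum to $1$.

Let $z\in[0,d]$. If $z<t_k-h$, then $k\ge1$ and the $k$-th weight is at most $H_k(z)\le e^{-Rh}$. If $z>t_k+h$, then $k\le N-2$ and the weight is at most $1-H_{k+1}(z)\le e^{-Rh}$. For every other $k$ we have $|g(t_k)-g(z)|\le C_gh$. Consequently,

$$
|G(z)-g(z)|\le C_gh+2N\|g\|e^{-Rh}.
$$

The network $S=R\tanh(G/R)$ has hidden layers of widths $N-1$ and $1$. Since $|G|\le\|g\|$, we have $\|S-G\|\to0$ as $R\to\infty$. Hence $\|S-g\|\le C_gd/N+o(1)$ on $[0,d]$.

**Step 3: Total error.** By (3.1), the function $s=\sum_qS(v_q)\in\mathcal K^{\sigma_1}_{p,N}$ satisfies

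$$
\|f-s\|\le C_g\,d(2d+1)\Big(\frac1N+\eta+\Delta\Big)+o(1).
$$

Letting $R\to\infty$ proves the theorem. ∎
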